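# A Rounding Proof That GraphSNN Goes Beyond Weisfeiler-Lehman

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Wijesinghe and Wang that GraphSNN is strictly more expressive than the Weisfeiler-Lehman test. The proof rests on one identity. If the aggregate of one-hot features is rounded up and divided by the layer's parameter $\gamma$, then the quotient reveals the feature of the vertex and the remainder reveals the features of its neighbors. This replaces the prime-base encoding, the irrationality argument and the appeal to universal approximation in the original proof. It also avoids an injectivity condition which that proof invokes but the GraphSNN layer does not satisfy. The result holds for every $\lambda>0$, with an integer $\gamma$ and exact two-layer ReLU perceptrons.

## 1 Introduction

A message-passing Graph Neural Network (GNN) updates each vertex from its own feature and the features of its neighbors. The Weisfeiler-Lehman test (1-WL) refines vertex colors in the same way, and it bounds the ability of such networks to tell graphs apart (Xu et al., 2019; Morris et al., 2019). GraphSNN (Wijesinghe & Wang, 2022) weights each message by a coefficient that measures how two neighborhoods overlap. The main theorem of that paper, its Theorem 4, says that GraphSNN is strictly more expressive than 1-WL.

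One pair of graphs is enough to show that the coefficients add information. The substance of the theorem is that they destroy none, although a weighted sum could in principle confuse a few heavy neighbors with many light ones. This leads us to ask: *can the next 1-WL color be read directly from the sum that GraphSNN computes?*

It can, for two reasons. (i) The normalized coefficients at a vertex are positive and add up to one. Any $k\ge1$ neighbors therefore have total weight in $(k,k+1]$, and rounding up removes the coefficients altogether. (ii) The weight of the vertex itself is an integer multiple of $\gamma$, so division with remainder separates the vertex from its neighbors.

**Contributions.**

- We decode a GraphSNN layer by a single identity (Section 3 and Lemma 1).
- We deduce the expressiveness theorem from the usual 1-WL induction and a six-vertex example, without relying on any cited result (Section 3 and Theorem 1).
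- We show that the argument also covers unencoded inputs, and the countable feature spaces of the original analysis (Section 3 and Proposition 1).

**Related work.** The induction that compares a GNN with 1-WL is due to Xu et al. (2019) and Morris et al. (2019), and the latter keep distinct features linearly independent at every layer. The closest argument to ours is the simple proof of Bravo et al. (2024) for unweighted sums. We borrow from it the large integer weight that marks the central vertex and, in Proposition 1, the use of scalars that are linearly independent over a countable field. In these works the neighbor counts appear unperturbed in the sum, so no rounding is needed.

Weights of the form "normalized coefficient plus one" predate GraphSNN. Zhang & Xie (2020) use them in attention networks to separate multisets with equal proportions and different sizes. Liu et al. (2022) and Xu et al. (2024) discuss limitations of the GraphSNN coefficients and analyze other architectures. The only earlier proof we know for GraphSNN itself is the original one, which we compare with ours in Appendix A. Our six-vertex example and the interpolation of finite data by a ReLU network are both folklore. What we add is the rounding step.

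## 2 GraphSNN and the WL Test

This section recalls the model and the test. Graphs are finite, simple and undirected, and a vertex $v$ has neighbor set $\mathcal N(v)$ and input feature $x_v$. We write $\{\!\{\cdot\}\!\}$ for multisets and $e_1,e_2,\dots$ for one-hot vectors.

**Model design.** For an edge $vu$, the *overlap subgraph* $(V_{vu},E_{vu})$ is induced by $v$, $u$ and their common neighbors. Given $\lambda>0$, Wijesinghe & Wang (2022) define

$$A_{vu}=\frac{|E_{vu}|}{|V_{vu}|\,(|V_{vu}|-1)}\,|V_{vu}|^{\lambda},\qquad \tilde A_{vu}=\frac{A_{vu}}{\sum_{w\in\mathcal N(v)}A_{vw}}. \tag{1}$$

Starting from $h_v^{(0)}=x_v$, a layer computes

$$z_v^{(t)}=\gamma^{(t)}s_v\,h_v^{(t)}+\sum_{u\in\mathcal N(v)}\big(\tilde A_{vu}+1\big)h_u^{(t)},\qquad h_v^{(t+1)}=\mathrm{MLP}^{(t)}\big(z_v^{(t)}\big), \tag{2}$$

where $s_v=1+\sum_{u\in\mathcal N(v)}\tilde A_{vu}$. Thus $s_v=1$ if $v$ is isolated, and $s_v=2$ otherwise. We call $z_v^{(t)}$ the *aggregate*. A network with $T$ layers *distinguishes* two graphs if their readouts $\sum_v h_v^{(T)}$ differ. A readout that concatenates the sums of all layers then differs as well.

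**The WL test.** The 1-WL colors are

$$c_v^{(0)}=x_v,\qquad c_v^{(t+1)}=\Big(c_v^{(t)},\{\!\{c_u^{(t)}\mid u\in\mathcal N(v)\}\!\}\Big).$$

The test distinguishes two graphs in $T$ rounds if their multisets of colors $c^{(T)}$ differ. They then differ in all later rounds too. A model is *strictly more expressive* than 1-WL if it can distinguish every pair of graphs that 1-WL distinguishes, and also some pair that 1-WL does not.

## 3 Decoding GraphSNN by Rounding

In this section, we state the decoding lemma and its consequences. All proofs appear in Appendix B. As in Xu et al. (2019), input features are one-hot encoded. Proposition 1 removes this convention.

**Expressiveness analysis.** The lemma below says that the aggregate retains everything 1-WL uses.

**Lemma 1.** *Suppose that all degrees are at most $\Delta$, all features $h_u^{(t)}$ are one-hot, and $\gamma^{(t)}=\gamma$ is an integer with $\gamma\ge\Delta+2$. Then $z_v^{(t)}$ determines $h_v^{(t)}$ and $\{\!\{h_u^{(t)}\mid u\in\mathcal N(v)\}\!\}$, by a rule that depends only on $\gamma$.*

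For example, let $\gamma=5$ and $z_v=(8/3,\,34/3)$. Rounding up gives $(3,12)$. The quotients $(0,2)$ show that $h_v=e_2$. The remainders $(3,2)$ show that $v$ has two neighbors with feature $e_1$ and one with feature $e_2$.

The information beyond 1-WL lies in the fractional parts. To exhibit it, let $G_1$ be a hexagon with a chord between two opposite vertices, and let $G_2$ be two disjoint triangles joined by an edge. All twelve vertices have the same input feature.

```
   o---o---o         o           o
   |   |   |         | \       / |
   |   |   |         |  o-----o  |
   |   |   |         | /       \ |
   o---o---o         o           o
      G1                  G2
```

Figure 1: Two graphs that GraphSNN distinguishes and 1-WL does not.

**Theorem 1.** *GraphSNN is strictly more expressive than 1-WL. More precisely, let $\lambda>0$ and $T\ge2$, and let $\mathcal F$ be any finite family of graphs. There is a single $T$-layer GraphSNN with two-layer ReLU MLPs that distinguishes*

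*(a) any two graphs of $\mathcal F$ that 1-WL distinguishes in $T$ rounds, and*

*(b) the graphs $G_1$ and $G_2$, which 1-WL never distinguishes.*

For instance, $\mathcal F$ may consist of all graphs with at most $n$ vertices over a finite feature set. For large $T$, one network then handles every pair in $\mathcal F$ that 1-WL distinguishes. The proof is unchanged if $A$ is normalized by Softmax.

**Other conventions.** The original analysis assumes countable feature spaces and bounded degrees, and it lets an MLP stand for an arbitrary function. The next statement covers that setting, even without the degree bound. It is not needed for Theorem 1.

**Proposition 1.** *(a) With two extra layers, Theorem 1 holds for arbitrary unencoded features $x_v\in\mathbb R^f$. (b) If, in addition, arbitrary functions may replace the MLPs, then $\mathcal F$ may be the class of all graphs with features from a given countable subset of $\mathbb R^f$, and all layers remain finite-dimensional.*

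**Complexity analysis.** The network of Theorem 1 uses one layer per round of 1-WL and the same integer $\gamma$ in every layer. Its hidden widths are at most the total number of vertices in $\mathcal F\cup\{G_1,G_2\}$. For a pair of $n$-vertex graphs this is $O(n)$.

## 4 Conclusions

We have proved that GraphSNN is strictly more expressive than 1-WL by reading its aggregate in two parts. The rounded value carries a step of 1-WL, and the fractional part carries additional information about overlap subgraphs. The comparison with 1-WL uses only that the coefficients are positive and normalized, so it applies to any other coefficients with these two properties.

# Appendix

## A. Connections to Previous Work

Table 1 compares our proof with that of Wijesinghe & Wang (2022).

| Task | Original proof | This proof |
|---|---|---|
| Recover the neighbors | Odd and even enumerations of two countable sets, and expansions in a prime base (their Lemma 1) | Remainder in Eq. 3 |
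| Recover the central vertex | Irrational $\gamma$ and a case analysis (their Lemma 2) | Quotient in Eq. 3 |
| Realize the layer | Universal approximation | Piecewise linear interpolation |

Table 1: Ingredients of the two proofs.

**The injectivity condition.** The original proof passes through a general criterion, their Theorem 3. It requires the update to be injective in $h_v$ and the multiset $\{\!\{(\tilde A_{vu},h_u)\mid u\in\mathcal N(v)\}\!\}$. The lemmas used to verify this apply a nonlinear function to each weighted feature before summing, an operation that Eq. 2 does not contain.

In fact, Eq. 2 fails the condition. The degree-three vertices of $G_1$ and $G_2$ have different multisets of coefficients. Yet their first aggregates all equal $(2\gamma+4)x$, for every $\gamma$ and every common input feature $x$. Lemma 1 gives a weaker form of injectivity, which holds for Eq. 2 and suffices for the theorem.

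**The general criterion.** Our argument also covers schemes that do satisfy the injectivity condition, with graphs compared by their multisets of features. For such a scheme, the new feature determines the old feature and the neighbor multiset by hypothesis, so the induction for Theorem 1(a) applies.

For strictness, take any coefficients with the *isomorphic invariant* and *local closeness* properties of the original paper. That is, at each vertex, isomorphic overlaps receive equal coefficients and larger complete overlaps receive larger ones. Take any normalization that preserves equality and inequality among the coefficients at a vertex. The coefficients are then constant at each vertex of $G_1$, but not at a degree-three vertex of $G_2$. One injective layer therefore separates the two graphs.

## B. Proofs for Lemmas and Theorems

### Proof for Lemma 1

**Lemma 1.** *Suppose that all degrees are at most $\Delta$, all features $h_u^{(t)}$ are one-hot, and $\gamma^{(t)}=\gamma$ is an integer with $\gamma\ge\Delta+2$. Then $z_v^{(t)}$ determines $h_v^{(t)}$ and $\{\!\{h_u^{(t)}\mid u\in\mathcal N(v)\}\!\}$, by a rule that depends only on $\gamma$.*

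*Proof.* Drop the index $t$ and fix a coordinate $i$. Let $k$ be the number of neighbors of $v$ with feature $e_i$. Their coefficients $\tilde A_{vu}$ sum to $0$ if $k=0$, and to a number in $(0,1]$ otherwise. Hence

$$\big\lceil z_v[i]\big\rceil=\gamma\cdot s_vh_v[i]+\big(k+\min\{k,1\}\big). \tag{3}$$

The last bracket is at most $\Delta+1<\gamma$, so Eq. 3 is a division by $\gamma$ with remainder. The quotient is nonzero exactly when $h_v=e_i$. The remainder is strictly increasing in $k$, so it determines $k$. $\square$

### Proof for Theorem 1

**Theorem 1.** *GraphSNN is strictly more expressive than 1-WL. More precisely, let $\lambda>0$ and $T\ge2$, and let $\mathcal F$ be any finite family of graphs. There is a single $T$-layer GraphSNN with two-layer ReLU MLPs that distinguishes (a) any two graphs of $\mathcal F$ that 1-WL distinguishes in $T$ rounds, and (b) the graphs $G_1$ and $G_2$, which 1-WL never distinguishes.*

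*Proof.* Add $G_1$ and $G_2$ to $\mathcal F$, let $\Delta$ be the largest degree in $\mathcal F$, and use $\gamma=\Delta+2$ throughout. Layer by layer, let the MLP send the distinct aggregates occurring in $\mathcal F$ to distinct one-hot vectors.

A two-layer ReLU MLP can do this exactly, since it can take any prescribed values on a finite set. Indeed, choose a linear functional $\ell$ that is injective on the set, and interpolate each output coordinate piecewise linearly by a function $b_0+\sum_j b_j\,\mathrm{ReLU}(\ell(z)-r_j)$.

By Lemma 1, any two vertices $v,w$ of graphs in $\mathcal F$ now satisfy

$$h_v^{(t+1)}=h_w^{(t+1)}\ \Longrightarrow\ h_v^{(t)}=h_w^{(t)}\ \text{ and }\ \{\!\{h_u^{(t)}\mid u\in\mathcal N(v)\}\!\}=\{\!\{h_u^{(t)}\mid u\in\mathcal N(w)\}\!\}. \tag{4}$$

For (a), we claim that $h_v^{(t)}$ determines $c_v^{(t)}$ across $\mathcal F$. This holds for $t=0$, and Eq. 4 is the induction step. The readout is a sum of one-hot vectors, so it counts the vertices with each feature. It therefore determines the multiset of colors $c^{(T)}$.

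For (b), each of $G_1$ and $G_2$ has four vertices of degree two, whose neighbors have degrees $2,3$. Each also has two vertices of degree three, whose neighbors have degrees $2,2,3$. By induction, the color in every round is the same function of the degree in both graphs. Thus 1-WL never distinguishes them.

The first aggregate of a vertex $v$ is $(2\gamma+\deg v+1)x_v$. After one layer, all degree-three vertices of the two graphs therefore share a feature $e_i$, and all degree-two vertices share a different one. If $v$ and $v'$ are the degree-three vertices of either graph, then

$$z_v^{(1)}[i]=2\gamma+1+\tilde A_{vv'}.$$

In $G_1$ every overlap subgraph is $K_2$, so $\tilde A_{vv'}=1/3$. In $G_2$ the edge $vv'$ has overlap $K_2$ and coefficient $2^\lambda/2$, while the other two edges at $v$ have overlap $K_3$ and coefficient $3^\lambda/2$. There $\tilde A_{vv'}<1/3$.

So a degree-three vertex of $G_1$ is separated from the degree-two vertices of $G_2$ by the first layer, and from the degree-three vertices by the second. By Eq. 4, separated vertices stay separated. Its final feature therefore does not occur in $G_2$, and the readouts differ. $\square$

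### Proof for Proposition 1

**Proposition 1.** *(a) With two extra layers, Theorem 1 holds for arbitrary unencoded features $x_v\in\mathbb R^f$. (b) If, in addition, arbitrary functions may replace the MLPs, then $\mathcal F$ may be the class of all graphs with features from a given countable subset of $\mathbb R^f$, and all layers remain finite-dimensional.*

*Proof.* For (a), the difference $z_v-z_w$ equals $\gamma(s_vh_v-s_wh_w)$ plus a vector independent of $\gamma$. On a finite family, $z_v$ therefore determines $s_vh_v$ once $\gamma$ is large enough, whatever the features are. Use such a $\gamma$ in each of two initial layers. Let the first output $(s_vx_v,1)$. The aggregate of the second then determines $(s_v^2x_v,s_v)$, and hence $x_v$. Let it output the one-hot code of $x_v$, and apply Theorem 1.

For (b), there are countably many graphs up to isomorphism. Their coefficients $\tilde A_{vu}$ and input coordinates thus generate a countable field $K\subset\mathbb R$. Choose a real $\gamma\notin K$. If the features have entries in $K$, then $z_v[i]=\gamma p+q$ with $p=s_vh_v[i]\in K$ and $q\in K$, and this number determines both $p$ and $q$. Knowing $p$ gives the two initial layers of (a). For one-hot features, $p$ and $\lceil q\rceil$ are the two quantities decoded in Eq. 3, so the conclusion of Lemma 1 holds. The proof of Theorem 1 now applies with countably many one-hot vectors $e_1,e_2,\dots$.

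Finally, choose a real $\tau$ transcendental over $K(\gamma)$. The linear map $e_i\mapsto\tau^i$ commutes with aggregation and readout, and it is injective on finitely supported vectors with entries in $K(\gamma)$. Replacing each $e_i$ by the scalar $\tau^i$ therefore preserves all equalities and inequalities between aggregates and between readouts. $\square$
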